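# Lattice Blocks: Sharp Recall Limits of Token Reordering for Smooth Video Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sparse attention accelerates video diffusion transformers, and DFSAttn improves its accuracy with a 3D Hilbert token order and sub-block scoring. We determine how much any other order or mask could add in a high-resolution model. The head is smooth, the $n\times n\times n$ grid is periodic, the block size and budget are fixed, and $n\to\infty$. The surface separating kept from dropped entries is assumed curved and nondegenerate. We prove that the least recall loss relative to token-level selection, over all query orders, key orders and block masks, is asymptotic to $n^{-2}$ times an optimal weighted intra-block variance. Mean pooling attains this loss. We bound the optimal variance from both sides, with leading terms in the block size that differ by less than 2.1%. For isotropic heads and blocks of 128 tokens, an explicit lattice order removes over 23% of the Hilbert order's loss, and no order removes 28%. For a family of heads that track motion, the possible improvement is unbounded as the speed grows.

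## 1 Introduction

Video diffusion transformers spend much of their time on 3D attention. Block sparse kernels reduce this cost by skipping entire tiles of the attention matrix. A tile is kept or dropped as a whole, so accuracy depends on which tokens share a block.

DFSAttn (Hu et al., 2026) lists tokens along a 3D Hilbert curve and ranks tiles by pooling over sub-blocks. Its authors support the order by measuring a lower intra-block variance. They also prove a recall guarantee in a Gaussian model, but that guarantee never exceeds the budget $\gamma$ and places no limit on other orders. This leaves three questions. Is variance the quantity that controls recall? How far is the Hilbert curve from the best order? How much can finer scoring recover?

We answer them for smooth heads at high resolution. Recall is lost on tiles that straddle the cutoff between important and unimportant entries. An order could reduce this loss by making blocks compact, or by placing them so that the cutoff passes between tiles. The second strategy sometimes eliminates the loss. Our main technical step shows that it gains nothing at leading order when the cutoff is curved, however irregular the order is. Compactness then decides the outcome, and its effect can be computed exactly.

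The contributions, all in the model of Assumption 4.1, are as follows.

- We give an exact asymptotic formula for the recall loss of every order with blocks of bounded diameter. Its leading term does not depend on the sub-block size (Theorem 4.3).
- We prove a matching lower bound over all orders and masks, including orders that depend on the head or have disconnected blocks (Theorem 4.4).
- We construct lattice orders that nearly attain the optimum for large blocks (Theorem 4.5). We also quantify the gap left by the Hilbert curve at DFSAttn's block size (Corollary 6.1).

## 2 Related Work

### 2.1 Sparse attention

Several methods choose blocks from token content. SVG2 uses $k$-means (Yang et al., 2025), SVOO co-clusters queries and keys (Luo et al., 2026), and Xiao et al. (2026) build semantic orders. PARK clusters keys in a query-derived metric that measures logit error (Dai et al., 2026). COBS studies the estimation of block mass from summaries (Tian et al., 2026). Ordentlich and Polyanskiy (2024) find the optimal squared error for inner products of quantized Gaussian vectors. These works do not determine the best recall over all orders. To our knowledge, no such result was available for smooth heads.

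### 2.2 High-resolution quantization

The ball bound and the use of lattice cells go back to Zador (1982) and Gersho (1979). Determinant formulas for locally quadratic distortion appear in Li et al. (1999). Gupta and Hero (2003) treat quantization for detection, and Misra et al. (2011) treat separately quantized arguments of a function. We borrow this viewpoint. The additional difficulty is that a mask is a threshold decision, whose loss is not a pointwise distortion and depends on how two partitions align.

The relevance of curvature is familiar from results on gaps in distance sets (Furstenberg et al., 1990; Kolountzakis, 2004). Our equidistribution lemma adapts the standard $TT^*$ argument for Radon transforms.

## 3 Preliminary

### 3.1 3D full attention on a grid

Let $\mathbb T=(\mathbb R/\mathbb Z)^3$ and $h=1/n$. The $N=n^3$ tokens are the points of $(h\mathbb Z/\mathbb Z)^3$. A head is a pair of smooth maps $q,k:\mathbb T\to\mathbb R^d$, independent of $n$. Its logits and attention weights are

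$$s(x,y)=\frac{\langle q(x),k(y)\rangle}{\sqrt d},\qquad A_{xy}=\frac{e^{s(x,y)}}{\sum_{y'}e^{s(x,y')}}.$$

We fix a block size $B$ and a budget $\gamma\in(0,1)$, and let $n\to\infty$ with $B\mid N$.

### 3.2 Block sparse attention

An order $\pi$ lists the tokens and cuts the list into $M=N/B$ consecutive blocks. Queries and keys may use different orders $\pi_q,\pi_k$. An order is *$D$-local* if every block has diameter at most $D$. Diameters are always measured in grid steps.

A block mask $m$ keeps $K=\lfloor\gamma M\rfloor$ key blocks for each query block. Its recall is $\mathcal R(m)=N^{-1}\sum_{x,y}A_{xy}m_{xy}$. The *oracle* $m^*$ keeps the $KB$ largest entries of every row, so it computes equally many entries. We study the *loss*

$$\mathcal L=\mathcal R(m^*)-\mathcal R(m),$$

and its minimum $\mathcal L^*$ over both orders and the mask.

The *pooled mask* with sub-block size $B_s\mid B$ is the one used by DFSAttn. It averages queries and keys over sub-blocks, takes the softmax of their logits, sums the results in each tile, and keeps the top $K$ tiles per row. The case $B_s=B$ is ordinary mean pooling, and $B_s=1$ uses exact tile masses.

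## 4 Motivation

### 4.1 An observation on alignment

Variance does not control recall for every head. Take $s(x,y)=\cos2\pi(x_1-y_1)$, $\gamma=1/2$, and $n=4R$ with $R$ odd. Use $2\times2\times2$ cubes as blocks, and keep the tiles whose offset in the first coordinate is at most $R-1$ steps in absolute value.

Every query then keeps all keys less than $R$ steps away in that coordinate, and one of the two tied planes at distance $R$. This is an oracle selection. The loss is zero although the blocks have positive variance, because the flat cutoff is aligned with the blocks. We show next that curvature prevents this.

### 4.2 Theoretical lower bound

Put $a(x,y)=e^{s(x,y)}/\int e^{s(x,y')}dy'$. Let $t(x)$ be the level for which $\{y:a(x,y)>t(x)\}$ has volume $\gamma$. Define

$$f(x,y)=a(x,y)-t(x),\qquad \Sigma_x=\{y:f(x,y)=0\},\qquad \Sigma^y=\{x:f(x,y)=0\}.$$

We write $\sigma$ for surface area.

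**Assumption 4.1 (Smooth head model).**

(a) *Regular cutoff.* The function $t$ exists and is smooth, and both $\nabla_xf$ and $\nabla_yf$ are nonzero wherever $f=0$.

(b) *Curved cutoff.* For every $x$ and every line $\ell$ through the origin, the set $\{y\in\Sigma_x:\nabla_xf(x,y)\in\ell\}$ has area zero. The same holds with $x$ and $y$ exchanged.

(c) *Nondegenerate cutoff.* Distinct queries have distinct sets $\{f(x,\cdot)>0\}$, and distinct keys have distinct sets $\{f(\cdot,y)>0\}$. The following matrices are everywhere positive definite:

$$H_q(x)=\int_{\Sigma_x}\frac{\nabla_xf\,\nabla_xf^\top}{|\nabla_yf|}\,d\sigma,\qquad H_k(y)=\int_{\Sigma^y}\frac{\nabla_yf\,\nabla_yf^\top}{|\nabla_xf|}\,d\sigma.$$

Condition (a) alone makes $H_q$ and $H_k$ well defined and continuous.

All three conditions hold if $s$ depends only on $x-y$ and the kept window is a strictly convex body inside a ball of radius below $1/2$, with $\nabla s\ne0$ on its boundary. For small $\gamma$, an example is the rotary head

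$$s_0(x,y)=\sum_{i=1}^3\cos2\pi(x_i-y_i).$$

Its cubic symmetry gives $H_q=H_k=\lambda I$ for a constant $\lambda>0$. We call heads with this last property *isotropic*. The assumption itself requires neither isotropy nor translation invariance.

**Definition 4.2 (Weighted intra-block variance).** Given a partition $\pi$ of the tokens, choose a token $X$ uniformly and then $X'$ uniformly in its cell. Let $Z=n(X-X')$, using a shortest representative. For a matrix field $H$, set

$$\mathcal V(\pi;H)=\tfrac12\,\mathbb E\big[Z^\top H(X)Z\big].$$

Let $\mathcal V^*(H)$ be its minimum over all orders with block size $B$.

For continuous $H$ and cells of bounded diameter, $\mathcal V(\pi;H)=\mathbb E\operatorname{tr}(H(\bar X)C)+o(1)$. Here $\bar X$ is the cell's centroid and $C$ is its covariance in grid steps. Thus $H=I$ gives the average variance of the positions in a block.

**Theorem 4.3 (Recall of local orders).** Assume (a) and (b), and fix $D$ and $B_s\mid B$. Uniformly over $D$-local orders, both the best block mask and the pooled mask satisfy

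$$n^2\mathcal L=\tfrac12\mathcal V(\pi_q;H_q)+\tfrac12\mathcal V(\pi_k;H_k)+o(1).$$

**Theorem 4.4 (Optimal recall over all orders).** Assume (a), (b) and (c). Then

$$n^2\mathcal L^*=\tfrac12\mathcal V^*(H_q)+\tfrac12\mathcal V^*(H_k)+o(1).$$

The same formula holds if only pooled masks with a fixed $B_s$ are allowed. If queries and keys must share one order, the right side becomes $\tfrac12\mathcal V^*(H_q+H_k)+o(1)$.

**Theorem 4.5 (Explicit constants).** Let $H$ be continuous and positive definite. Put $\mathcal D=\int(\det H)^{1/3}$ and $\mathcal T=\int\operatorname{tr}H$. For every fixed $B$,

$$\kappa_-B^{2/3}\mathcal D-\frac{\mathcal T}{12}\le\liminf\mathcal V^*(H)\le\limsup\mathcal V^*(H)\le\kappa_+B^{2/3}\mathcal D+\frac{\mathcal T}{12},$$

where

$$\kappa_-=\frac35\Big(\frac3{4\pi}\Big)^{2/3}=0.2309\ldots,\qquad \kappa_+=\frac{19}{64\cdot2^{1/3}}=0.2356\ldots.$$

The proofs are in Appendices A, B and C.

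### 4.3 Determinants of recall

Intra-block variance governs recall once it is weighted by $H_q$ and $H_k$, which are determined on the cutoff. Raw feature variance corresponds instead to the weights $J_q^\top J_q$ and $J_k^\top J_k$, where $J_q,J_k$ are the Jacobians of $q,k$.

Within this model, a local order gains only $o(n^{-2})$ from sub-block scoring, even with exact tile masses. Any leading-order improvement must therefore come from the shapes of the blocks. Section 4.1 shows that (b) cannot be omitted from Theorem 4.3.

## 5 Method

### 5.1 Head-adapted lattice blocks

The following construction gives the upper bound in Theorem 4.5.

**Algorithm 1.** The input is a matrix field $H$ and an integer $\ell$.

1. Split $\mathbb T$ into $\ell^3$ equal cubes $Q$, and let $H_Q$ be the value of $H$ at the center of $Q$.
2. In each cube, place a lattice that is body-centered cubic for the norm $|z|_{H_Q}^2=z^\top H_Qz$ and has cell volume $B$ in grid units. Keep the Voronoi cells contained in $Q$.
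3. Assign exactly $B$ tokens to each kept cell, minimizing the total squared $H_Q$-distance to the cell centers. A token is used at most once, and only for a cell that meets the unit cube around it.
4. Complete these blocks to an order by Lemma B.2.

### 5.2 An explicit order for blocks of 128 tokens

Let $8\mid n$, and let $\Lambda=\{4z:z\in\mathbb Z^3,\ z_1+z_2+z_3\text{ even}\}$. This face-centered cubic (FCC) lattice has index 128 in $\mathbb Z^3$. Assign each token to its nearest point of $\Lambda+(\frac12,\frac14,0)$, breaking ties $\Lambda$-periodically. Each block then has 128 tokens. Listing the blocks one after another gives the *FCC order*.

**Lemma 5.1.** The FCC order has $\mathcal V(\pi;I)\le95/16$.

*Proof.* Let $r_1,r_2,r_3$ be a token's coordinate distances to the nearest point of $4\mathbb Z^3+(\frac12,\frac14,0)$. They are independent and uniform on the lists

$$(\tfrac12,\tfrac12,\tfrac32,\tfrac32),\qquad(\tfrac14,\tfrac34,\tfrac54,\tfrac74),\qquad(0,1,1,2).$$

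For each residue modulo 4, that point has the wrong parity for half of the tokens. Rounding the worst coordinate the other way corrects the parity and adds $16-8\max_i r_i$ to the squared distance (Conway and Sloane, 1982).

We have $\mathbb E\sum_i r_i^2=65/16$. Among the 64 triples, the maximum equals $\frac12,\frac34,1,\frac54,\frac32,\frac74,2$ in $2,2,8,6,18,12,16$ cases, so its mean is $49/32$. The mean squared distance to the assigned center is therefore

$$\frac{65}{16}+8-4\cdot\frac{49}{32}=\frac{95}{16}.$$

The variance about the centroid is no larger. ∎

## 6 Comparison of Orders

Take $B=128$, as in DFSAttn, and let $n\ge128$ be a power of two. In a 3D Hilbert order, aligned runs of 64 tokens are cubes and consecutive cubes share a face. Every block is therefore an $8\times4\times4$ box. A side of $b$ tokens contributes $(b^2-1)/12$ to the variance.

For an isotropic head satisfying Assumption 4.1, the results above give Table 1.

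**Table 1.** Limiting loss for isotropic heads with $B=128$.

| Order | Block shape | $n^2\mathcal L/\lambda$ |
|---|---|---|
| Raster | $128\times1\times1$ | $1365.25$ |
| Hilbert within frames | $16\times8\times1$ | $26.5$ |
| 3D Hilbert | $8\times4\times4$ | $7.75$ |
| FCC | lattice cell | $\le5.9375$ |
| Any orders, any mask | arbitrary | $\ge5.614$ |

**Corollary 6.1.** Let $B=128$, and let $n\to\infty$ through powers of two.

(i) For every isotropic head satisfying Assumption 4.1, the FCC order with mean pooling asymptotically removes at least 23.3% of the loss of the 3D Hilbert order. No choice of orders and mask removes more than 27.6%.

(ii) Let $v$ be an integer, let $Px=(x_1,x_2-vx_1,x_3)$, and let $\gamma$ be small. The head $s_0(Px,Py)$ follows motion at speed $v$. For this head, the loss of the 3D Hilbert order with any mask is at least $(\frac4{19}(3+v^2)-o(1))\mathcal L^*$.

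*Proof.* Part (i) follows from Table 1, whose last entry is $\kappa_-128^{2/3}-\frac14$ rounded down.

For (ii), $P$ preserves volume and permutes the grid. Hence Assumption 4.1 still holds, and $H_q=H_k=\lambda P^\top P$. Every Hilbert block has covariance at least $\frac54I$, so $n^2\mathcal L\ge\frac54(3+v^2)\lambda-o(1)$. The preimage under $P$ of the FCC order has $n^2\mathcal L\le\frac{95}{16}\lambda+o(1)$. ∎

## 7 Conclusion

For smooth heads with a curved, nondegenerate cutoff, optimizing block sparse recall is asymptotically equivalent to minimizing a weighted intra-block variance. This limits what can replace the Hilbert curve and identifies lattice orders that come close to the limit.

We bracket $\mathcal V^*$ without evaluating it exactly. The remaining gap is a quantization problem of the kind addressed by Gersho's conjecture. The results concern asymptotic recall on a periodic grid. We ran no experiments and make no claim about rough heads or the quality of generated video.

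## Appendix A. Proof of Theorem 4.3

We begin with two reductions and three lemmas. Constants may depend on fixed parameters, but never on $n$ or the orders. We argue along arbitrary sequences of partitions, which gives uniformity. Throughout, $X$ and $Y$ are independent uniform tokens, and $f$ inside an expectation means $f(X,Y)$.

**Rewriting the loss.** Since $a$ is smooth and periodic, $N^{-1}\sum_ya(x,y)=1+O(h^3)$. Thus $NA_{xy}=a(x,y)+O(h^3)$. For a mask with $KB$ ones in each row, define

$$\Delta(m)=\mathbb E\big[\,|f|\,\mathbf 1\{m\ne\mathbf 1_{f>0}\}\big].$$

Then $\mathcal R(m)=\mathbb Ef_+-\Delta(m)+\frac KM\mathbb Et(X)+O(h^3)$, so

$$\mathcal L=\Delta(m)-\Delta(m^*)+O(h^3).\tag{1}$$

Let $\bar f$ be the average of $f$ over the tile containing $(X,Y)$. Put

$$J=\mathbb Ef_+-\mathbb E\bar f_+=\tfrac12\big(\mathbb E|f|-\mathbb E|\bar f|\big).$$

Every block mask satisfies

$$\Delta(m)=J+\mathbb E\big[\,|\bar f|\,\mathbf 1\{m\ne\mathbf 1_{\bar f>0}\}\big]\ge J.\tag{2}$$

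By Jensen's inequality, refining either partition cannot increase $J$.

**Thin slabs.** Call $\Psi(x,y,\tau)$ a *profile* if it is Lipschitz and vanishes for large $|\tau|$. Write $\bar\Psi=\int\Psi\,d\tau$. By (a), we may use $f$ as a local coordinate near its zero set. This gives the coarea limit

$$\frac1h\int\Psi\Big(x,y,\frac{f(x,y)}h\Big)dy\ \longrightarrow\ \int_{\Sigma_x}\frac{\bar\Psi}{|\nabla_yf|}\,d\sigma,\tag{3}$$

uniformly in $x$. Each $\Sigma_x$ is nonempty. Hence, for small $r$, the sets $\{0<\pm f(x,\cdot)<r\}$ have volume between $cr$ and $Cr$.

Call a sequence of measures *spread* if every ball of radius $h$ has mass $O(h^3)$. Averaging such a measure over balls of radius $h$ produces a bounded density and moves $f$ by $O(h)$. Consequently, for fixed $L$, a spread sequence satisfies

$$\mu_n\{y:|f(x,y)|\le Lh\}=O(h).\tag{4}$$

Both (3) and (4) also hold with $x$ and $y$ exchanged.

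**Lemma A.1 (Equidistribution).** Let $\lambda_n$ be signed measures, and suppose that $|\lambda_n|$ and $\nu_n$ are spread. For a profile $\Psi$, set

$$g_n(x)=\frac1h\int\Psi\Big(x,y,\frac{f(x,y)}h\Big)d\lambda_n(y).$$

If $\lambda_n\to0$ weakly, or if $\bar\Psi\equiv0$, then $\int|g_n|\,d\nu_n\to0$. The same holds with $x$ and $y$ exchanged.

*Proof.* We first show that $\int g_n^2\,dx\to0$. Expand the square as an integral over $(x,y,y')$. Let

$$w=|\nabla_xf(x,y)\times\nabla_xf(x,y')|.$$

Choose a continuous $\chi_\varepsilon(x,y,y')\in[0,1]$ that equals 1 where $w\le\varepsilon$ and 0 where $w\ge2\varepsilon$. Split the integral using $\chi_\varepsilon$ and $1-\chi_\varepsilon$.

On the support of $1-\chi_\varepsilon$, the functions $f(x,y)$ and $f(x,y')$, together with one coordinate of $x$, are local coordinates for $x$. Take a finite partition of unity in $(x,y,y')$, change to these coordinates, and rescale the first two by $h$. The integral over $x$, including its factor $h^{-2}$, converges uniformly in $(y,y')$ to the continuous function

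$$\int_{\Sigma^y\cap\Sigma^{y'}}(1-\chi_\varepsilon)\,\frac{\bar\Psi(x,y)\bar\Psi(x,y')}{w}\,d(\text{length}).$$

The measures $\lambda_n\otimes\lambda_n$ have bounded total variation. Either they tend weakly to zero or this function vanishes. So this part tends to zero.

For the other part, bound $|\Psi|$ by a constant times the indicator of a slab. Average $|\lambda_n|$ over balls of radius $h$ in both variables, and apply coarea in $y$ and $y'$. The limit superior of its absolute value is at most

$$C\int dx\iint_{\Sigma_x\times\Sigma_x}\chi_\varepsilon\,d\sigma\,d\sigma,$$

with $C$ independent of $\varepsilon$. By (a) and (b), the pairs with $w=0$ have measure zero for each $x$. The bound therefore tends to zero with $\varepsilon$, and $\int g_n^2\,dx\to0$.

It remains to pass from $dx$ to $\nu_n$. By (4), $|g_n(x)-g_n(x')|\le C|x-x'|/h$ whenever $|x-x'|\le h$. For $0<\delta<1$, compare $g_n(x)$ with its average over a ball of radius $\delta h$. Since $\nu_n$ is spread,

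$$\int|g_n|\,d\nu_n\le C\delta^{-3}\int|g_n|\,dx+C\delta.$$

Let $n\to\infty$ and then $\delta\to0$. ∎

**Lemma A.2 (Cost of straddling tiles).** If $\pi_q,\pi_k$ are partitions into cells of diameter at most $D$, possibly of unequal sizes, then

$$2n^2J=\mathcal V(\pi_q;H_q)+\mathcal V(\pi_k;H_k)+o(1).$$

*Proof.* Write $X=\bar X+h\xi$ and $Y=\bar Y+h\eta$, where bars denote centroids. The laws of $\bar X$ and $\bar Y$ are spread and converge weakly to Lebesgue measure. Only finitely many cell shapes occur. Put

$$\tau=f(\bar X,\bar Y)/h,\qquad W_1=\nabla_xf(\bar X,\bar Y)\cdot\xi,\qquad W_2=\nabla_yf(\bar X,\bar Y)\cdot\eta.$$

The variables $W_1,W_2$ are bounded and have mean zero on each tile.

For a large constant $L$, tiles with $|\tau|>L$ contribute nothing to $J$ or to the expectation in (5), because signs are constant on them. The other tiles have probability $O(h)$ by (4). On these, $f=h(\tau+W_1+W_2)+O(h^2)$ and $\bar f=h\tau+O(h^2)$. Thus

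$$2J=h\,\mathbb E\big[|\tau+W_1+W_2|-|\tau|\big]+O(h^3).\tag{5}$$

We split the bracket at $|\tau+W_1|$.

For a query shape $S$ with covariance $C_S$, define the profile

$$\Psi_S(x,y,\tau)=\mathbb E_\xi|\tau+\nabla_xf(x,y)\cdot\xi|-|\tau|.$$

A bounded centered variable $W$ satisfies $\int(\mathbb E|\tau+W|-|\tau|)\,d\tau=\mathbb EW^2$. Hence $\bar\Psi_S=\nabla_xf^\top C_S\nabla_xf$.

Apply Lemma A.1 with $\lambda_n$ equal to the law of $\bar Y$ minus Lebesgue measure, and $\nu_n$ equal to the law of $\bar X$ restricted to shape $S$. Using (3) and summing over shapes gives

$$\mathbb E\big[|\tau+W_1|-|\tau|\big]=h\,\mathcal V(\pi_q;H_q)+o(h).$$

For the second difference, use the profile $\Psi'_S=\mathbb E_\eta|\tau+\nabla_yf\cdot\eta|-|\tau|$ of a key shape. Given $X$ and the key cell, the mean of $|\tau+W_1+W_2|-|\tau+W_1|$ is

$$\Psi'_S(\bar X,\bar Y,\tau+W_1)=\Psi'_S\big(X,\bar Y,f(X,\bar Y)/h\big)+O(h).$$

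Both profile values vanish outside an event of probability $O(h)$, so the mean error is $O(h^2)$. Apply Lemma A.1 and (3) with the variables exchanged, taking $\lambda_n$ to be the law of $X$ minus Lebesgue measure. The second difference has mean $h\,\mathcal V(\pi_k;H_k)+o(h)$. Substitution in (5) proves the claim. ∎

**Lemma A.3 (Top-$K$ selection).** Take $D$-local orders, allowing $B=1$, with block centroids $c_u,c_v$. Suppose $g_{uv}=f(c_u,c_v)+O(h^2)$ uniformly. Let $m$ keep the fraction $\gamma'=\gamma+O(h^3)$ of key blocks with largest $g_{uv}$ in each row. Then $\Delta(m)=J+o(h^2)$.

*Proof.* Let $\theta_u$ be the smallest selected score in row $u$. Let $Y'=Y+h\zeta$, with $\zeta$ uniform on $[-\frac12,\frac12]^3$. Then $Y'$ is uniform on $\mathbb T$, lies within $O(h)$ of $\bar Y$, and has conditional mean $\bar Y$.

For a large constant $L$, the volume of $\{f(x,\cdot)>Lh\}$ is at most $\gamma-cLh$. The volume of $\{f(x,\cdot)>-Lh\}$ is at least $\gamma+cLh$. Comparing $\bar Y$ with $Y'$ gives $\theta_u=O(h)$ for every $u$.

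We now show that $\theta_u=o(h)$ on average. Fix $\varepsilon>0$. Let $\phi$ be 0 below $\varepsilon$, 1 above $2\varepsilon$, and linear between. For a key shape $S$, put

$$\Psi_S(x,y,\tau)=\mathbb E\,\phi\big(\tau+\nabla_yf(x,y)\cdot(\eta+\zeta)\big)-\phi(\tau).$$

This is a profile. Since $\int(\phi(\tau+z)-\phi(\tau))\,d\tau=z$ and $\eta+\zeta$ is centered, $\bar\Psi_S\equiv0$.

Taylor expansion and (4) give

$$\mathbb E\phi\big(f(x,Y')/h\big)-\mathbb E\phi\big(f(x,\bar Y)/h\big)=\mathbb E\,\Psi_{S}\big(x,\bar Y,f(x,\bar Y)/h\big)+O(h^2),$$

where $S$ on the right is the shape of the cell of $Y$. Apply Lemma A.1 to the law of $\bar Y$ restricted to each shape. The absolute value of the right side, averaged over $x=c_u$, is $o(h)$.

The first term on the left is at most $\gamma-c\varepsilon h$. Hence, in all but an $o(1)$ fraction of rows, the fraction of key blocks with $f(c_u,c_v)>2\varepsilon h$ is below $\gamma'$. In these rows $\theta_u\le2\varepsilon h+O(h^2)$. Translating the ramp to $[-2\varepsilon,-\varepsilon]$ gives the corresponding lower bound. Since $\varepsilon$ is arbitrary and $\theta_u=O(h)$, the average of $|\theta_u|$ is $o(h)$.

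Finally, $m$ differs from $\mathbf 1_{\bar f>0}$ only on tiles with $|\bar f|\le|\theta_u|+O(h^2)$. These form an $O(h)$ fraction of each row by (4). The extra term in (2) is therefore $o(h^2)$. ∎

**Proof of Theorem 4.3.** The oracle ranks each row by $f(x,y)$. Lemma A.3 with singleton blocks and $\gamma'=K/M$ gives $\Delta(m^*)=o(h^2)$, because $J=0$ there. Equation (1) becomes

$$\mathcal L=\Delta(m)+o(h^2).\tag{6}$$

Together with (2) and Lemma A.2, this proves the lower bound for every mask.

For the pooled mask, let $c_i,c_j$ be sub-block centroids. The pooled logit is the average of $s$ over the sub-tile, which equals $s(c_i,c_j)+O(h^2)$. First-order terms also cancel in the softmax denominator, which equals

$$\frac N{B_s}\Big(\int e^{s(c_i,y)}dy+O(h^2)\Big).$$

After summation over sub-blocks, the tile score is a common positive multiple of $a(c_u,c_v)+O(h^2)$. Subtracting $t(c_u)$ does not alter the ranking within a row. Lemmas A.2 and A.3 now give the upper bound. ∎

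## Appendix B. Proof of Theorem 4.4

Two further lemmas handle orders that are not local.

**Lemma B.1 (Small loss forces small blocks).** Under (a) and (c), for any two orders and any block mask, the blocks $u$ of either order satisfy

$$\frac1M\sum_u\operatorname{diam}(u)^2\le C\big(1+n^2\Delta(m)\big).$$

*Proof.* We treat queries, since the argument for keys is symmetric. For $x,x'$ at distance $r$, set

$$\omega(y)=\tfrac12\big(|f(x,y)|+|f(x',y)|-|f(x,y)+f(x',y)|\big).$$

This is the smaller of the two absolute values when the signs are opposite, and zero otherwise. If $x$ and $x'$ share a block, their two errors at key $y$ sum to at least $\omega(y)$.

The integral $\int\omega$ is continuous in $(x,x')$. It is positive for $x\ne x'$, because (a) and (c) give an open set on which the signs are opposite. For $x'=x+re$ with $|e|=1$, Taylor expansion and coarea give

$$r^{-2}\int\omega\ \longrightarrow\ \tfrac14e^\top H_q(x)e\qquad(r\to0),$$

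uniformly in $x$ and $e$. By compactness, $\int\omega\ge cr^2$ for all pairs.

The function $\omega$ is uniformly Lipschitz and is supported where $|f(x,\cdot)|\le Cr$. Its grid average thus differs from its integral by $O(h(r+h))$. That average is at least $cr^2/2$ once $r\ge D_0h$, for a constant $D_0$.

Choose a farthest pair in each block of diameter at least $D_0$. Summing their errors gives

$$\Delta(m)\ge\frac{ch^2}{2N}\sum_{\operatorname{diam}(u)\ge D_0}\operatorname{diam}(u)^2.\qquad∎$$

For a family $\mathcal F$ of disjoint blocks, we define $\mathcal V(\mathcal F;H)$ by treating uncovered tokens as singletons.

**Lemma B.2 (Completing a partial order).** Let $H$ be bounded and positive semidefinite. Let $\mathcal F$ consist of disjoint $B$-token blocks of diameter at most $D\ge1$, leaving $pN$ tokens uncovered. For $T\ge1$, put

$$e_T=\frac1M\sum_{u\in\mathcal F,\ \operatorname{diam}(u)>T}\operatorname{diam}(u)^2.$$

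Then there is a $3BD$-local order $\pi$ with

$$\mathcal V(\pi;H)\le\mathcal V(\mathcal F;H)+C_0\big(T^2(p^{2/3}+h)+e_T\big),$$

where $C_0$ depends only on $B$ and $\sup\|H\|$.

*Proof.* Assume $p>0$, and let $r=\lceil p^{-1/3}\rceil$. Take grid lines parallel to the first axis, spaced $r$ apart in the other two directions. Join them by one transverse plane. Join each uncovered token to a line by a grid path of length at most $2r$. The result is a connected set $S$ that contains all uncovered tokens and has $|S|\le C(p^{2/3}+h)N$.

Dissolve the blocks that meet $S$, of which there are at most $|S|$. The number of tokens now outside blocks is divisible by $B$. Form a tree on these tokens. Use a spanning tree of $S$ with unit edges, and attach each other token to a point of $S$ in its former block. The squared edge lengths sum to at most $|S|+B(T^2|S|+Me_T)$.

We use Sekanina's (1960) traversal. During a depth-first walk, list vertices of even depth at their first visit and vertices of odd depth at their last visit. Every step from odd to even depth has a listed endpoint, so consecutive listings are at most three steps apart. Each edge is walked twice. The gaps in the list are therefore at most $3D$, and their squares sum to at most six times the sum of squared edge lengths.

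Cut the list into runs of $B$. Each run has diameter at most $3BD$, and its squared diameter is at most $B$ times the sum of its squared gaps. A block contributes at most $\sup\|H\|\operatorname{diam}(u)^2/M$ to $\mathcal V$. Summing proves the bound. ∎

**Proof of Theorem 4.4.** It suffices to prove the result along a subsequence of any given subsequence.

*Truncation.* Consider orders whose mean squared block diameter is bounded. Pass to a subsequence on which the distribution of the diameter $\rho$ of a random block converges. Diameters lie in a discrete set, and the limit has a finite second moment by Fatou's lemma.

Given $\varepsilon>0$, choose $T\ge1$ with $\mathbb E[\rho^2;\rho>T]\le\varepsilon$ in the limit law. Then take any $D\ge T$ large enough that $T^2\,\mathbb P(\rho>D)^{2/3}\le\varepsilon$. Let $\pi^{\le D}$ be the family of blocks of diameter at most $D$. Lemma B.2 yields $3BD$-local orders $\tilde\pi$ with

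$$\mathcal V(\tilde\pi;H)\le\mathcal V(\pi^{\le D};H)+2C_0\varepsilon+o(1).\tag{7}$$

*Upper bound.* Local orders exist for every admissible $n$, for example along a Hamiltonian path of the grid. Hence $\mathcal V^*(H_q)$ and $\mathcal V^*(H_k)$ are bounded. By positive definiteness, their minimizers have bounded mean squared diameter.

Apply (7) to these minimizers, noting that $\mathcal V(\pi^{\le D};H)\le\mathcal V(\pi;H)$. Theorem 4.3 gives pooled masks with

$$2n^2\mathcal L\le\mathcal V^*(H_q)+\mathcal V^*(H_k)+4C_0\varepsilon+o(1).$$

*Lower bound.* Take orders and masks attaining $\mathcal L^*$. The upper bound and (6) give $\Delta(m)=O(h^2)$. By Lemma B.1, truncation applies to both orders, with a common $D$.

Split every block of diameter greater than $D$ into singletons, which cannot increase $J$. Then (2), (6), Lemma A.2 and (7) give

$$\begin{aligned}2n^2\mathcal L^*&\ge\mathcal V(\pi_q^{\le D};H_q)+\mathcal V(\pi_k^{\le D};H_k)-o(1)\\&\ge\mathcal V^*(H_q)+\mathcal V^*(H_k)-4C_0\varepsilon-o(1).\end{aligned}$$

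Let $\varepsilon\to0$. For a shared order, use $\mathcal V(\pi;H_q)+\mathcal V(\pi;H_k)=\mathcal V(\pi;H_q+H_k)$ and apply (7) once to the sum. ∎

## Appendix C. Proof of Theorem 4.5

*Lower bound.* Let a block of bounded diameter have covariance $C_u$. Replacing its tokens by unit cubes gives a set of volume $B$ with covariance $C_u+I/12$.

Among sets of volume $V$, a ball minimizes the mean squared distance to a point, and the minimum is $\kappa_-V^{2/3}$. Applying the map $H^{1/2}$ therefore gives, for every positive definite matrix $H$,

$$\operatorname{tr}(HC_u)\ge\kappa_-B^{2/3}(\det H)^{1/3}-\tfrac1{12}\operatorname{tr}H.$$

Now let $H$ be the given field. A block of diameter greater than $D$ has weighted variance at least $cD^2/B^2$, where $H\succeq cI$. For large fixed $D$, this exceeds the right side at every point of $\mathbb T$. On all other blocks, $H$ varies by $o(1)$. Averaging over tokens proves the bound for every order.

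*Upper bound.* A Voronoi cell of volume $V$ in the body-centered cubic lattice has mean squared distance $\kappa_+V^{2/3}$ to its center (Barnes and Sloane, 1983). The cells of Algorithm 1 thus have mean squared $H_Q$-distance $\kappa_+B^{2/3}(\det H_Q)^{1/3}$. Their diameters are bounded independently of $\ell$ and $n$.

Assign each token fractionally to the kept cells, according to their intersections with its unit cube. Every cell receives weight $B$, and every token supplies at most 1. Bipartite transportation polytopes with integer capacities have integral vertices. So Step 3 is feasible and costs no more than this fractional assignment.

Shift each lattice uniformly at random. For a point $z$ in grid units, let $[z]$ be its nearest token and $c(z)$ its nearest lattice point in the $H_Q$-norm. The vector $z-c(z)$ is uniform on the centered Voronoi cell. Therefore

$$\mathbb E\,|[z]-c(z)|_{H_Q}^2=|[z]-z|_{H_Q}^2+\kappa_+B^{2/3}(\det H_Q)^{1/3}.$$

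The first term averages to $\operatorname{tr}H_Q/12+o(1)$ over $Q$. Fix shifts whose fractional cost is at most its expectation. Replacing each cell center by the centroid of its block only lowers the cost. Replacing $H_Q$ by $H$ changes the cost by an amount that tends to zero as $\ell\to\infty$.

The resulting blocks have diameter at most a constant $D$ and leave an $O(\ell h)$ fraction of tokens uncovered. Lemma B.2 with $T=D$ completes them at cost $o(1)$. Letting $n\to\infty$ and then $\ell\to\infty$ gives $\limsup\mathcal V^*(H)\le\kappa_+B^{2/3}\mathcal D+\mathcal T/12$. ∎
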